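# Exactly Learning Depth-k Decision Trees by Decision Trees: A Time–Depth Trade-off That Is Tight under Randomized ETH

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

We give a deterministic algorithm that exactly learns any depth-$k$ decision tree on $n$ variables from membership queries, outputs a decision tree of depth $O(k^{3/2})$, and runs in time $2^{O(k^{3/2})}\mathrm{poly}(n)$. To our knowledge, the best earlier running time of the form $h(k)\,\mathrm{poly}(n)$ for producing any equivalent tree had $h(k)=2^{O(k^2)}$. We also show that our exponent is optimal up to a constant factor, assuming the randomized exponential time hypothesis (randomized ETH). The lower bound holds even for randomized learners that may ask equivalence queries with decision trees.

The question comes from the last corollary of Angluin, Hellerstein, and Karpinski [4]. They learn a depth-$k$ tree as a $k$-DNF/CNF formula and then convert the formula to a tree of depth $k^2$. A tree of depth $k$ exists by assumption, so this loss is purely computational. How much of it can be recovered in a given amount of time?

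The answer is that the depth and the logarithm of the running time multiply to about $k^3$. For $k\log k\le t\le k^2$, time $2^{O(t)}\mathrm{poly}(n)$ suffices for depth $O(k^3/t)$. Under randomized ETH, and a mild regularity condition on $t=t(k)$, there is a constant $c>0$ such that time $2^{ct}\mathrm{poly}(n)$ does not suffice for depth $ck^3/t$. When $t<k^{3/2}$ the tree may be too large to write down, so the learner outputs a circuit that tells which variable to read next. The lower bound covers such circuits.

Both ends of the trade-off are of interest. Under randomized ETH, learning by trees of depth $O(k)$ takes time $2^{\Omega(k^2)}$, so the known exhaustive method is optimal up to the constant in the exponent. Under the same hypothesis, a learner that runs in time polynomial in $2^k$ and $n$ needs depth $\Omega(k^2/\log k)$, so it cannot improve the depth in [4] by more than a logarithmic factor.

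As a further application, we show under randomized ETH that the smallest tree equivalent to a given tree with $M$ leaves cannot be approximated in size within a factor $M^{\gamma}$ in polynomial time, for some constant $\gamma>0$.

## 2 Preliminaries

Logarithms are to base 2. The *depth* of a boolean function is the least depth of a decision tree computing it. For a partial assignment $P$, we write $f_P$ for the induced projection of $f$. Projection does not increase depth.

An *explicit tree* is a decision tree written out node by node. A *succinct tree* is a boolean circuit that describes a decision tree. Given the sequence of answers leading to a node, it returns the label of that node, which is a variable or an output value. An explicit tree can be converted to a succinct one in polynomial time.

The learner is given $n$ and $k$, and the target $f:\{0,1\}^n\to\{0,1\}$ has depth at most $k$. A membership query returns the value of $f$ on a chosen assignment. An equivalence query proposes a hypothesis and returns either "yes" or an assignment on which it differs from $f$. The *hypotheses* of a learner are its equivalence queries and its output. A randomized learner must output a hypothesis equivalent to $f$ with probability at least $2/3$, however the counterexamples are chosen.

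Every boolean function agrees on $\{0,1\}^n$ with a unique multilinear real polynomial. Let $s(f)$ be the number of its nonconstant monomials. Induction on the identity
$$f=f_{x=0}-xf_{x=0}+xf_{x=1}$$
shows that a function of depth $k$ has degree at most $k$ and at most $3^k$ monomials.

*Randomized ETH* is the bounded-error form of the hypothesis of Impagliazzo and Paturi [14]. It says that for some $\delta>0$, no randomized algorithm decides the satisfiability of 3-CNF formulas on $\ell$ variables in time $O(2^{\delta\ell})$ with error probability at most $1/3$. We assume that formulas are nonempty and have no repeated clauses.

## 3 Previous results

Angluin, Hellerstein, and Karpinski [4] exactly learn depth-$k$ trees by depth-$k^2$ trees in time $O(2^{2k}n^{2k}+2^{k^2})$. They use the quadratic simulation of certificates by decision trees, due to Blum and Impagliazzo [7] among others.

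If the hypothesis need not be a tree, the problem is much easier. We use the following result of Kushilevitz and Mansour [18]: there is a deterministic algorithm that, given membership queries to a function of depth at most $k$, finds its exact Fourier expansion in time $\mathrm{poly}(2^k,n)$. Since the degree is at most $k$, the multilinear polynomial can be computed within the same bound. Bshouty and Haddad-Zaknoon [8] give algorithms with fewer queries.

For tree hypotheses, the algorithm of Ehrenfeucht and Haussler [11] learns depth-$k$ trees from random examples in time $n^{O(k)}$. Bshouty and Haddad-Zaknoon [9] exactly learn depth-$k$ trees by depth-$k$ trees in time $2^{O(k^2)}+\mathrm{poly}(2^k,n)$. Blanc, Lange, Qiao, and Tan [6] properly learn trees with $M$ leaves to error $\varepsilon$ under the uniform distribution, with queries, in time $\tilde O(n^2)(M/\varepsilon)^{O(\log((\log M)/\varepsilon))}$. Exact identification calls for $\varepsilon=2^{-\Theta(k)}$, and their bound is then $2^{O(k^2)}\mathrm{poly}(n)$ again.

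Koch, Strassle, and Tan [16] proved that distribution-free proper learning of trees of a given size with queries is NP-hard. Our problem can be solved in time quasipolynomial in $2^k$, so it needs a different kind of reduction. Their lower bounds in [17] concern functions that need agree with a small tree only on the support of a distribution. Sieling [19] showed that minimizing a given tree within any constant factor is NP-hard.

Our proofs borrow several ideas. Pruning a hidden tree to a few important variables and searching over what remains is the method of [6]. We measure importance and progress by counting monomials, much as Knop, Lovett, McGuire, and Yuan [15] do in another setting. This gives progress on every branch, which exact learning requires.

The tests in Section 6 follow Atserias and Müller [5], who use a satisfying assignment to locate the flaw in an alleged refutation; see also de Rezende [10]. We shorten the pointers to three bits by online matching in an expander, an idea going back to Feldman, Friedman, and Pippenger [12], with a closure step of the kind used in [2]. The table in Section 7 is modelled on pointer functions [3,13] and cheat sheets [1]. The main new step in the lower bound is the way these two parts are joined.

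## 4 An improved algorithm for learning decision trees by decision trees

**Theorem 1** *There is a deterministic algorithm that, given an integer $m$ with $1\le m\le 2k$, exactly learns functions of depth at most $k$ by succinct trees of depth at most $k\lceil 2k/m\rceil$. It makes $\mathrm{poly}(2^k,n)$ membership queries and runs in time $2^{O(k(m+\log k))}\mathrm{poly}(n)$. If $m\ge\sqrt k$, it can output an explicit tree within the same bound.*

Taking $m=\lceil t/k\rceil$ gives the upper bound stated in the introduction. The algorithm repeatedly applies the following lemma.

**Lemma 2** *Given the polynomial of a nonconstant function $f$ of depth at most $k$, one can find, in time $2^{O(k(m+\log k))}\mathrm{poly}(n)$, a tree of depth at most $k$ such that the partial assignment $P$ at each leaf satisfies $s(f_P)\le s(f)/2^m$.*

*Proof.* Call a variable *heavy* if it occurs in more than $s(f)/(k2^m)$ monomials of $f$, and *light* otherwise. Each monomial has at most $k$ variables, so there are at most $k^22^m$ heavy variables.

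We first show that a suitable tree exists that reads only heavy variables. Take a tree of depth at most $k$ for $f$ with no variable repeated on a path. Replace every node that reads a light variable by its 0-subtree.

Let $P$ be the partial assignment at a leaf of the new tree. The corresponding path in the original tree makes the assignments in $P$ and also sets a set $R$ of at most $k$ light variables to 0. Thus $f_P$ becomes constant when the variables of $R$ are set to 0. It follows that every nonconstant monomial of $f_P$ contains a variable of $R$. Substituting constants cannot increase the number of monomials containing a given unassigned variable. Therefore
$$s(f_P)\le |R|\cdot\frac{s(f)}{k2^m}\le\frac{s(f)}{2^m}.$$

To find such a tree, consider all partial assignments to at most $k$ heavy variables. There are at most $(2k^22^m+1)^k$ of them. Call $P$ *good* if $s(f_P)\le s(f)/2^m$, or if $P$ assigns fewer than $k$ variables and both of its extensions by some further heavy variable are good. We have shown that the empty assignment is good. Dynamic programming finds all good assignments, and with them the tree. ∎

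*Proof of Theorem 1.* The algorithm first obtains the polynomial of $f$ using [18], and makes no further queries. It applies Lemma 2 to $f$, then to the projection at each leaf, and so on, stopping wherever the projection is constant. After $j$ rounds every remaining projection has at most $3^k/2^{jm}$ nonconstant monomials. This is less than 1 when $j=\lceil 2k/m\rceil$, which gives the depth bound.

To compute the label of one node, it suffices to carry out the at most $2k$ rounds on the path to that node. This computation, with the polynomial built in, can be converted to a circuit with polynomial overhead. If $m\ge\sqrt k$, the tree has $2^{O(k^2/m)}\le 2^{O(mk)}$ nodes, so there is time to list them all. ∎

In time $\mathrm{poly}(2^k,n)$ one can still obtain a succinct tree of depth $k^2$, by the familiar rule of repeatedly reading all the variables of a monomial of maximum degree. Such a monomial survives every projection that leaves its variables unassigned. So every path of a tree for $f$ reads one of its variables, and each round lowers the depth of the remaining function by at least one.

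## 5 A matching lower bound with membership and equivalence queries

**Theorem 3** *Assume randomized ETH. There is a constant $c>0$ with the following property. Let $m=m(k)$ be an integer function, computable in time $\mathrm{poly}(k)$, such that $\log k\le m(k)\le k$ and $m(2k)\le 2m(k)$ for all large $k$. Then no randomized algorithm using membership and equivalence queries exactly learns functions of depth at most $k$ in time $2^{cmk}\mathrm{poly}(n)$ for all large $k$, if each of its hypotheses is either*

- *a succinct tree of depth at most $ck^2/m$, or*
- *an explicit tree with at most $2^{ck^2/m}$ leaves.*

*This holds even if the targets are restricted to have $n\le 2^{13m}$ variables.*

The proof rests on the following construction, which we give in Sections 6 and 7.

**Lemma 4** *There is an absolute integer constant $C\geq 1$ for which the following holds. Let $q\ge 2^{18}$ be a power of two, let $m$ be an integer with $\log q\le m\le q$, and put $g=\lceil q/m\rceil$. Given a 3-CNF formula $\varphi$ on $qm$ variables, one can construct in randomized time $2^{O(m)}$ a boolean function $f$ of at most $2^{12m}$ variables that can be evaluated in time $2^{O(m)}$. With probability at least $9/10$ it has all of the following properties.*

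*(a) If $\varphi$ is satisfiable, then $f$ has depth at most $Cq$.*

*(b) An adversary running in time $2^{O(m)}$ can answer any adaptive sequence of fewer than $gq/4$ requests for the values of variables of $f$. Either it stops at some point with a satisfying assignment of $\varphi$, or at the end it produces two assignments that agree with all its answers and on which $f$ differs.*

*(c) Whether or not $\varphi$ is satisfiable, an explicit tree for $f$ of depth at most $Cgq$ can be written down in time $2^{O(gq)}$.*

To handle the number of leaves as well as the depth, we use a standard substitution. Let $F$ be obtained from $f$ by replacing each variable by the exclusive-or of a pair of new variables. This at most doubles the depth.

**Lemma 5** *Suppose that property (b) holds. Let $H$ be a succinct tree of depth less than $gq/4$, or an explicit tree with fewer than $2^{gq/4}$ leaves. In time polynomial in $2^m$ and the size of the description of $H$, one can find either a satisfying assignment of $\varphi$ or an assignment on which $H$ and $F$ differ.*

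*Proof.* Walk down from the root of $H$. When $H$ reads a variable of an untouched pair, ask the adversary for the corresponding variable of $f$. Choose a value for the variable being read, and fix its partner so that their exclusive-or is the adversary's answer. If $H$ is explicit, choose the value leading to a subtree with at most half the current leaves. Otherwise choose 0. When $H$ reads a variable that is already fixed, follow its value.

In both cases the walk touches fewer than $gq/4$ pairs. Unless the adversary finds a satisfying assignment, it supplies two assignments on which $f$ differs. Setting the untouched pairs accordingly gives two assignments that reach the same leaf of $H$ and on which $F$ differs. One of them is a counterexample. ∎

*Proof of Theorem 3.* Suppose that such a learner exists, and let $\varphi$ be a 3-CNF formula on $\ell$ variables, with $\ell$ large. Put $K=2C$. For each power of two $q$ above a fixed threshold, put
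$$k=Kq,\qquad m'=\min(m(k),q).$$
Choose the least such $q$ with $qm'\ge\ell$. Then $q\ge\sqrt\ell$. Doubling $q$ at most doubles $m'$, so $qm'<4\ell$. We also have $\log q\le m'\le q$ and $m'\le m(k)\le Km'$.

Add unused variables to $\varphi$ and apply Lemma 4 with parameters $q$ and $m'$. The function $F$ has $n\le 2^{13m'}=2^{o(\ell)}$ variables. If $c<1/(4K^2)$, then
$$\frac{ck^2}{m(k)}<\frac{q^2}{4m'}\le\frac{gq}{4},$$
so Lemma 5 applies to every permitted hypothesis.

Run the learner on $F$, cutting it off at its time bound. Answer membership queries by evaluating $F$. Apply Lemma 5 to every equivalence query and to the output. If this ever produces a satisfying assignment of $\varphi$, verify it and accept. Otherwise return the counterexample to each equivalence query, and reject at the end. Reject also if any step fails.

We never accept an unsatisfiable formula. Suppose that $\varphi$ is satisfiable and the construction succeeds. Then $F$ has depth at most $k$, and all our answers to the learner are correct. With probability at least $2/3$, either we accept early or the learner outputs a tree equivalent to $F$. Such a tree has no counterexample, so Lemma 5 finds a satisfying assignment. Thus we accept with probability at least $3/5$, and two runs raise this above $2/3$.

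Since $m(k)k\le K^2qm'<4K^2\ell$, the whole simulation takes time $2^{O(c\ell)+o(\ell)}$, with an absolute constant in the $O$. For small enough $c$ this contradicts randomized ETH. ∎

**Corollary 6** *Assume randomized ETH, and consider exact learning of functions of depth at most $k$ with membership and equivalence queries.*

*(a) With explicit trees of any depth as hypotheses, time $2^{O(k^{3/2})}\mathrm{poly}(n)$ suffices and time $2^{o(k^{3/2})}\mathrm{poly}(n)$ does not.*

*(b) For each constant $a\ge1$, with trees of depth at most $ak$ as hypotheses, time $2^{O(k^2)}\mathrm{poly}(n)$ suffices and time $2^{o(k^2)}\mathrm{poly}(n)$ does not.*

*(c) In time $\mathrm{poly}(2^k,n)$, succinct trees of depth $k^2$ suffice as hypotheses, and those of depth $o(k^2/\log k)$ do not.*

*Proof.* The upper bounds need no assumption. They follow from Theorem 1 with $m=\lceil\sqrt k\rceil$ and $m=2k$, and from the remark after its proof.

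For the lower bound in (a), use Theorem 3 with $m=\lceil\sqrt k\rceil$. When $n\le 2^{13m}$, the learner has time to write only $2^{o(k^{3/2})}$ leaves. For (b) use $m=\lceil ck/(2a)\rceil$, and for (c) use $m=\lceil\log k\rceil$. ∎

## 6 Finding a failing test

We now begin the proof of Lemma 4, with $q$, $m$ and $\varphi$ as in its statement. We group boolean variables into *fields*. A *test* reads a few fields adaptively and then passes or fails.

**Lemma 7** *In randomized time $2^{O(m)}$ one can construct a set of fields and at most $2^{13m}$ tests, each reading at most four fields and $O(m)$ bits, such that the following hold with probability at least $14/15$.*

*(a) If $\varphi$ is satisfiable, there is a tree of depth $O(q)$ that names a failing test on every input.*

*(b) An adversary running in time $2^{O(m)}$ can consistently answer up to $q^2$ adaptive requests for fields, unless it stops with a satisfying assignment of $\varphi$. Every test that is run on its answers passes.*

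The rest of this section proves the lemma.

**The graph.** Let $S=\{0,1\}^{8m}$ and $X=S\times\{0,1\}^m$. Choose a uniformly random map $G:X\times\{1,\dots,8\}\to S$, and regard it as a bipartite graph with eight edges leaving each $x\in X$. Write $N(Y)$ for the set of neighbors of $Y\subseteq X$. We need
$$|N(Y)|\ge 6|Y|\qquad\text{whenever } |Y|\le q^3. \tag{1}$$

Fix $Y$ of size $y\le q^3\le 2^{3m}$ and expose its $8y$ edges in order. Each repeats an earlier endpoint with conditional probability at most $8y/2^{8m}$, and a violation of (1) needs at least $2y$ repetitions. So the probability that some set of size $y$ violates (1) is at most
$$2^{9my}\,2^{8y}\left(\frac{8y}{2^{8m}}\right)^{2y}\le\left(2^{14-m}\right)^y\le 16^{-y}.$$
The sum over $y\ge1$ is at most $1/15$. From now on we assume (1).

**The fields and tests.** Divide the variables of $\varphi$ into $q$ consecutive blocks of size $m$. There is a copy of $S$ at each level $0,\dots,q$. The fields are as follows.

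- Each node $v$ at level $i$ has a *label* $A_i(v)\in\{0,1\}^{im}$, regarded as an assignment to the first $i$ blocks. Each bit of a label is a separate field. Labels at level 0 are empty.
- For $1\le i\le q$ and $(u,a)\in X$ there is a three-bit field $P_i(u,a)$. It selects an edge leaving $(u,a)$. The endpoint of this edge, at level $i$, is the *$a$-successor* of the node $u$ at level $i-1$.
- Each node $v$ at level $q$ has a field $B(v)$ naming a clause of $\varphi$. There are at most $(2qm+1)^3\le q^7$ clauses, so $7m$ bits suffice. Every bit string is taken to name some clause.

There are two kinds of tests.

- For $j\le im$, the test $(i,u,a,j)$ finds the $a$-successor $v$ of the node $u$ at level $i-1$. It passes if bit $j$ of $A_i(v)$ equals bit $j$ of the concatenation $A_{i-1}(u)\,a$.
- The test $(v)$ passes if $A_q(v)$ falsifies the clause $B(v)$.

Each test reads at most four fields and at most $7m+3$ bits. The number of tests is at most $q\cdot2^{9m}\cdot qm+2^{8m}\le 2^{13m}$.

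**Proof of (a).** Let $\alpha=a_1\cdots a_q$ satisfy $\varphi$, where $a_i$ assigns block $i$. Start at a fixed node $u_0$ at level 0, and let $u_i$ be the $a_i$-successor of $u_{i-1}$. Finding this path takes $3q$ bits. Run the test $(u_q)$, and name it if it fails.

If it passes, then $A_q(u_q)$ falsifies a clause that $\alpha$ satisfies. So we have read a position $j$ at which they differ. Let $i_0$ be the block containing $j$. Read bit $j$ of $A_i(u_i)$ for all $i\ge i_0$, and take the least such $i$ for which this bit differs from $\alpha_j$.

Bit $j$ of $A_{i-1}(u_{i-1})\,a_i$ equals $\alpha_j$. If $i=i_0$, this is because it lies in $a_i$, and otherwise it follows from the choice of $i$. Hence the test $(i,u_{i-1},a_i,j)$ fails. We have read at most $4q+7m+3=O(q)$ bits.

**The procedure Freeze.** To prove (b), the adversary must give different pairs $(u,a)$ different successors, although each has only eight choices. For each level $i\ge1$ separately, it keeps a set $U\subseteq S$ of *frozen* nodes, a set $Y\subseteq X$, and a matching $\mu$ of $Y$ into $U$ along edges of $G$. All are initially empty. Between calls it maintains two conditions:

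- $N(Y)\subseteq U$;
- every $x\notin Y$ has at most four edges into $U$.

The procedure Freeze takes a node $v$. Let $U_0$ be the current value of $U$. Freeze adds $v$ to $U$. Then, as long as some $x\notin Y$ has at least five edges into $U$, it adds $x$ to $Y$ and the neighbors of $x$ to $U$. Finally it extends $\mu$ by matching the new elements of $Y$ into $U\setminus U_0$.

We claim that the last step is possible during the first $q^3$ calls. Each addition to $Y$ adds at most three nodes to $U$, so at all times
$$|N(Y)|\le|U|\le q^3+3|Y|.$$
If $|Y|$ ever reached $q^3$, then (1) would give $6q^3\le4q^3$. Thus $|Y|<q^3$ throughout. Now let $Y'$ be any set of elements added to $Y$ in the current call. Each has at most four edges into $U_0$, so
$$|N(Y')\setminus U_0|\ge6|Y'|-4|Y'|\ge|Y'|.$$
By Hall's theorem the matching exists, and it can be found in time $2^{O(m)}$.

We use two properties of Freeze. Once the call that freezes a node has ended, later calls never change whether that node is matched, or to what. Also, if all the neighbors of $x$ are frozen, then $x$ is matched.

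**Proof of (b).** Write $\mu_i$ for the matching at level $i$. The procedure Label$(i,v)$ returns the empty string if $i=0$. Otherwise it calls Freeze on $v$ at level $i$. If now $v=\mu_i(u,a)$ for some $(u,a)$, it returns Label$(i-1,u)$ followed by $a$. If $v$ is unmatched, it returns $0^{im}$. By the first property of Freeze, repeated calls with the same arguments return the same string.

The adversary answers requests as follows.

- For a bit of $A_i(v)$, it gives that bit of Label$(i,v)$.
- For $P_i(u,a)$, it freezes the neighbors of $(u,a)$ at level $i$ and names the first edge leading to $\mu_i(u,a)$.
- For $B(v)$, it computes Label$(q,v)$. If this satisfies $\varphi$, it stops and outputs it. Otherwise it names the first falsified clause.

Each request causes at most eight calls to Freeze at each level, and $8q^2\le q^3$. The tests $(v)$ pass by construction. A test $(i,u,a,j)$ is directed to $v=\mu_i(u,a)$, whose label is Label$(i-1,u)$ followed by $a$, so it passes too. This proves Lemma 7. ∎

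## 7 Turning the tests into a boolean function

We adjoin a table that is expensive to search. Each test will come with a cheap way of sampling the table, and on an accepted input only a few of these samples can be uninformative. The function accepts only if the tests belonging to those few samples pass. A failing test is therefore a guarantee that its sample can be trusted.

**The samples.** Let $b=\log q$, so that $b\le m$, and note that $q\le gm\le2q$. For each test $\tau$, independently choose a list $\Gamma(\tau)$ of $40m$ independent uniform vectors in $\mathbb F_2^b$. For $Z\subseteq\mathbb F_2^b$, say that $\tau$ is *lost on $Z$* if the vectors of $\Gamma(\tau)$ outside $Z$ do not span $\mathbb F_2^b$. We need the following property:
$$\text{for every } Z \text{ with } |Z|\le q/4,\ \text{fewer than } g \text{ tests are lost on } Z. \tag{2}$$

Fix such a $Z$. For each nonzero $w$, a uniform vector $x$ satisfies both $x\notin Z$ and $\langle w,x\rangle=1$ with probability at least $1/4$. So a given test is lost with probability at most $q(3/4)^{40m}\le2^{-15m}$. The probability that $g$ or more tests are lost is at most $(2^{13m}2^{-15m})^g\le2^{-2q}$. There are at most $2^q$ choices of $Z$, so (2) fails with probability at most $2^{-q}$. Thus (1) and (2) both hold with probability at least $9/10$, and we assume that they do.

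**The function.** In addition to the fields of Lemma 7, the input contains a table with $g$ rows. Each row has $q$ cells, indexed by $\mathbb F_2^b$. A cell is a two-bit field holding one of the symbols $0$, $1$, *blank* and *cross*. For each row $r$, each *key* $p\in\mathbb F_2^b$ and each row $r'\ne r$, there is also a $b$-bit field $Q(r,p,r')$ naming a cell of row $r'$.

A pair $(r,p)$ is *valid* if the following conditions hold, where $Z$ is the set of blank cells of row $r$.

1. We have $|Z|\le q/4$, and every cell $x\notin Z$ of row $r$ holds $\langle p,x\rangle$.
2. For every $r'\ne r$, the cell $Q(r,p,r')$ of row $r'$ holds a cross.
3. Every test that is lost on $Z$ passes.

The function $f$ is 1 if some pair is valid, and 0 otherwise.

The labels use at most $q^32^{8m}\le2^{11m}$ bits. The other fields use at most $3q2^{9m}+7m2^{8m}+2q^2+q^4$ bits. So $f$ has at most $2^{12m}$ variables, and the definition can be evaluated directly in time $2^{O(m)}$.

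The validity of a given pair can be decided by checking the three conditions in order. By (2), this reads at most
$$2q+g(b+2)+g(7m+3)=O(q)$$
bits.

**Proof of Lemma 4(a).** Suppose that $\varphi$ is satisfiable. The tree for $f$ works in four stages.

First, it finds a failing test $\tau$, reading $O(q)$ bits by Lemma 7(a).

Second, it reads the cells $\Gamma(\tau)$ in every row, which takes at most $80mg=O(q)$ bits. Each of these cells $x$ that holds a value $\beta\in\{0,1\}$ gives an equation $\langle p,x\rangle=\beta$. If the equations from row $r$ have a unique solution $p$, then $(r,p)$ becomes a *candidate*. There is at most one candidate in each row. Every valid pair is a candidate: since $\tau$ fails, condition 3 says that $\tau$ is not lost on the blank cells of its row, and then condition 1 makes its key the unique solution.

Third, as long as two candidates $(r,p)$ and $(r',p')$ remain, the tree reads $Q(r,p,r')$ and the cell of row $r'$ that it names. If that cell is a cross, then $(r',p')$ violates condition 1. Otherwise $(r,p)$ violates condition 2. The tree discards the offending candidate. This stage reads at most $g(b+2)=O(q)$ bits and never discards a valid pair.

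Finally, the tree outputs 1 if a candidate remains and is valid, and 0 otherwise. Its total depth is $O(q)$.

**Proof of Lemma 4(b).** The adversary fixes a whole field whenever one of its bits is requested. For the fields of Section 6 it uses the adversary of Lemma 7(b), and stops if that adversary finds a satisfying assignment. It sets each requested field $Q(r,p,r')$ to zero. It makes a requested cell blank, unless this is the last unfixed cell of its row, in which case it makes it a cross.

Suppose that fewer than $gq/4$ requests have been made. To obtain an assignment with $f=0$, put a cross in every unfixed cell and set the other unfixed fields arbitrarily. Every row now contains a cross, so no pair is valid.

To obtain an assignment with $f=1$, start again from the fixed fields. Charge to row $r$ each request for one of its cells or for a field $Q(r,\cdot,\cdot)$. Some row $r$ is charged fewer than $q/4$ times. Its fixed cells form a set $Z$ with $|Z|<q/4$, and they are all blank. Since there are $q$ keys, there is a key $p$ for which no field $Q(r,p,\cdot)$ is fixed.

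Write $\langle p,x\rangle$ in each cell $x\notin Z$ of row $r$. Every other row either contains a cross or has an unfixed cell, which we make a cross. Set the fields $Q(r,p,r')$ to name these crosses. Conditions 1 and 2 now hold for $(r,p)$.

By (2), fewer than $g$ tests are lost on $Z$. Run each of them against the adversary of Lemma 7(b), fixing the fields that they read. In all, that adversary receives at most $gq/4+4g\le q^2$ requests. So either it finds a satisfying assignment, or all these tests pass. In the second case $(r,p)$ is valid however the remaining fields are set. The whole procedure takes time $2^{O(m)}$.

**Proof of Lemma 4(c).** Read all $2gq$ bits of the cells. More than $q/2$ vectors always span $\mathbb F_2^b$, so each row satisfies condition 1 for at most one key. Take these pairs as the candidates, and finish with the third and fourth stages above. This tree has depth $O(gq)$, and the label of each node can be computed in time $2^{O(m)}$ without knowing a satisfying assignment. The proof of Lemma 4 is complete. ∎

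## 8 Minimizing a given decision tree

Part (c) of Lemma 4 lets us present the hard function as an explicit tree. This gives a polynomial factor of inapproximability for the problem studied in [19].

**Corollary 8** *There is a constant $\gamma>0$ such that, assuming randomized ETH, no randomized polynomial time algorithm, given an explicit tree with $M$ leaves, estimates the least number of leaves of an equivalent tree within a factor $M^\gamma$.*

*Proof.* Given $\varphi$ on $\ell$ variables, choose a power of two $q=\Theta(\ell^{3/5})$ such that $qm\ge\ell$ for $m=\lceil q^{2/3}\rceil$. Add unused variables and apply Lemma 4. By part (c), we can write down a tree for $F$ of depth at most $2Cgq$. Pad it with redundant queries so that it has exactly $M=2^{2Cgq}$ leaves. Since $gq=O(q^{4/3})=o(\ell)$, this takes time $2^{o(\ell)}$, as does any computation polynomial in $M$.

If $\varphi$ is satisfiable, then $F$ has a tree with at most $2^{2Cq}=M^{o(1)}$ leaves. If it is not, then by Lemma 5 every tree for $F$ has at least $2^{gq/4}=M^{1/(8C)}$ leaves. An estimate within a factor $M^{1/(20C)}$ distinguishes these cases for large $\ell$. The construction succeeds with probability at least $9/10$, so the median of a constant number of estimates decides satisfiability with error probability at most $1/3$. ∎

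## 9 Open problems

For learners that run in time $\mathrm{poly}(2^k,n)$, the best depth of a succinct hypothesis lies between $\Omega(k^2/\log k)$ and $k^2$, assuming randomized ETH. We do not know which is correct. Both sides of our trade-off use the condition $m\ge\log k$.

Our reduction is randomized. A sufficiently fast deterministic construction of objects satisfying (1) and (2) would give the same lower bound for deterministic learners under the deterministic form of ETH.

Finally, the hard functions of Section 7 are not unate. It would be interesting to know whether monotone or unate functions of depth $k$ can be exactly learned by explicit trees in time $2^{o(k^{3/2})}\mathrm{poly}(n)$.

## References

[1] S. Aaronson, S. Ben-David, and R. Kothari. Separations in query complexity using cheat sheets. In *Proc. 48th ACM Symposium on Theory of Computing*, 2016.

[2] M. Alekhnovich, E. Hirsch, and D. Itsykson. Exponential lower bounds for the running time of DPLL algorithms on satisfiable formulas. *J. Automated Reasoning*, 35, 2005.

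[3] A. Ambainis, K. Balodis, A. Belovs, T. Lee, M. Santha, and J. Smotrovs. Separations in query complexity based on pointer functions. *J. ACM*, 64, 2017.

[4] D. Angluin, L. Hellerstein, and M. Karpinski. Learning unrestricted read-once formulas in polynomial time. Extended abstract.

[5] A. Atserias and M. Müller. Automating resolution is NP-hard. *J. ACM*, 67, 2020.

[6] G. Blanc, J. Lange, M. Qiao, and L.-Y. Tan. Properly learning decision trees in almost polynomial time. In *Proc. 62nd IEEE Symposium on Foundations of Computer Science*, 2021. arXiv:2109.00637.

[7] M. Blum and R. Impagliazzo. Generic oracles and oracle classes. In *Proc. 28th IEEE Symposium on Foundations of Computer Science*, 1987.

[8] N. Bshouty and C. Haddad-Zaknoon. Adaptive exact learning of decision trees from membership queries. arXiv:1901.07750, 2019.

[9] N. Bshouty and C. Haddad-Zaknoon. On learning and testing decision tree. arXiv:2108.04587, 2021.

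[10] S. de Rezende. Automating tree-like resolution in time $n^{o(\log n/\log\log n)}$ is ETH-hard. In *Proc. XI Latin and American Algorithms, Graphs and Optimization Symposium*, 2021.

[11] A. Ehrenfeucht and D. Haussler. Learning decision trees from random examples. *Information and Computation*, 82, 1989.

[12] P. Feldman, J. Friedman, and N. Pippenger. Wide-sense nonblocking networks. *SIAM J. Discrete Mathematics*, 1, 1988.

[13] M. Göös, T. Pitassi, and T. Watson. Deterministic communication vs. partition number. *SIAM J. Computing*, 47, 2018.

[14] R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *J. Computer and System Sciences*, 62, 2001.

[15] A. Knop, S. Lovett, S. McGuire, and W. Yuan. Log-rank and lifting for AND-functions. In *Proc. 53rd ACM Symposium on Theory of Computing*, 2021.

[16] C. Koch, C. Strassle, and L.-Y. Tan. Properly learning decision trees with queries is NP-hard. In *Proc. 64th IEEE Symposium on Foundations of Computer Science*, 2023. arXiv:2307.04093.

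[17] C. Koch, C. Strassle, and L.-Y. Tan. Superpolynomial lower bounds for decision tree learning and testing. In *Proc. ACM-SIAM Symposium on Discrete Algorithms*, 2023. arXiv:2210.06375.

[18] E. Kushilevitz and Y. Mansour. Learning decision trees using the Fourier spectrum. *SIAM J. Computing*, 22, 1993.

[19] D. Sieling. Minimization of decision trees is hard to approximate. *J. Computer and System Sciences*, 74, 2008.
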